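# Minimax Regret of Online Gradient Descent-based Iterative Learning Control with Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Iterative Learning Control (ILC) relies on an inaccurate model, the measured output gives only a biased gradient of the tracking cost. Balta, Iannelli, Smith and Lygeros bounded the dynamic regret of the resulting scheme by $O(1+\bar\sigma T+P)$. Here $T$ counts iterations, $P$ is the path length of the optimal inputs, and $\bar\sigma$ bounds the gradient bias at those inputs. We show that randomization removes the linear term, even if the mismatch persists and changes at every iteration. On every compact convex input set, and without a small-gain condition, the expected regret is $\tilde O(\sqrt T+P^{2/5}T^{3/5})$. For well-conditioned costs, a lower bound shows that the full estimate is optimal up to $O(\sqrt{\log T})$, jointly in the horizon, path length, dimension, uncertainty size, bias, and shape of the input set. Every deterministic controller has linear worst-case regret.

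## I. Introduction

Online learning evaluates a controller by its regret, the cost it accumulates beyond that of a benchmark with full information. This viewpoint has been applied to ILC with additive disturbances [2] and to gradient methods with inexact gradients [3].

Balta et al. [1] treated an iteration-varying plant with multiplicative uncertainty, controlled by Preconditioned Online Gradient Descent (POGD). Their main theorem assumes a small-gain condition $w\gamma<1$. With unit step size and cost Lipschitz constant $\bar L$, it gives

$$J_d(T)=O\!\left(\frac{\bar L\,(1+\bar\sigma T+P)}{1-w\gamma}\right).\tag{1}$$

They eliminate the linear term only when the bias is zero, or when an external identifier is assumed to drive the uncertainty to zero.

Random experiments are an established way to obtain missing gradient information, both in ILC [4] and in feedback optimization [5]. The closest regret bounds come from bandit convex optimization, since the output determines the cost. In dimension $n$, static regret $\tilde O(n^{3/2}\sqrt T)$ is attainable for smooth strongly convex costs [6] and for general convex costs [7]. In the former class, an interior optimum permits $\tilde O(n\sqrt T)$ [8].

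For dynamic regret, Liu et al. [9] obtain $\tilde O(n^{5/3}P^{1/3}T^{2/3})$ for convex costs. This improves to $\tilde O(n^{2/3}P^{1/3}T^{2/3})$ for smooth strongly convex costs whose unconstrained minimizers are feasible. Their lower bound, for noisy scalar feedback on a ball, has order $P^{2/5}T^{3/5}$. These upper bounds do not improve as the model becomes more accurate. Lower bounds for scalar feedback do not apply to ILC, where a whole output vector is measured without noise.

This paper makes three contributions:

1. A randomized ILC scheme attains the exponent $P^{2/5}T^{3/5}$ under arbitrary compact convex constraints, active or not. Its bound vanishes with the mismatch.
2. A matching lower bound holds for exact vector measurements. It identifies $\bar\sigma+\gamma^2$ as the effective noise level of the problem, where $\gamma$ is the uncertainty size.
3. No deterministic controller can avoid a linear term.

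Section II states the problem. Section III constructs the controller and bounds its regret. Section IV proves the lower bounds, and Section V concludes.

*Notation:* For $W\succ0$, write $\|x\|_W=\sqrt{x^TWx}$ and $\|\Delta\|_W=\|W^{1/2}\Delta W^{-1/2}\|$. Unmarked norms are Euclidean or spectral. $\Pi_C$ is the Euclidean projection onto $C$, and $\tilde O$ hides logarithms.

## II. Problem Formulation

We use the model of [1]. At iteration $k$ the controller applies $x_k\in\mathcal X\subset\mathbb R^n$, measures $y_k=H_kx_k$, and pays $f_k(x_k)$, where

$$f_k(x)=\tfrac12\left(\|H_kx-r\|_Q^2+\|x\|_R^2\right),\qquad Q,R\succ0 .$$

With $x_k^*=\arg\min_{\mathcal X}f_k$, the dynamic and static regrets are

$$J_d(T)=\sum_{k=1}^T\big(f_k(x_k)-f_k(x_k^*)\big),\qquad J_s(T)=\sum_{k=1}^Tf_k(x_k)-\min_{x\in\mathcal X}\sum_{k=1}^Tf_k(x).$$

A nominal model $M$ is known. Put $W=M^TQM+R$ and $w=\|W^{-1}M^TQM\|_W$, so that $w<1$. POGD takes projected steps in the $W$-norm along the model gradient $\tilde\nabla f_k(x)=M^TQ(H_kx-r)+Rx$.

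**Assumption 1.** $H_k=M+M\Delta_k$ with $\|\Delta_k\|_W\le\gamma$.

**Assumption 2.** $\mathcal X$ is compact and convex, $\|x\|_W\le1$ on $\mathcal X$, and $\|r\|_Q\le1$.

**Assumption 3.** $\sum_{k<T}\|x_{k+1}^*-x_k^*\|_W\le P$.

**Assumption 4.** $\|W^{-1}(M\Delta_k)^TQ(H_kx_k^*-r)\|_W\le\bar\sigma$ for all $k$.

Assumptions 1, 3 and 4 come from [1]. The Lipschitz assumption made there forces $\mathcal X$ to be bounded, and the unit bounds then follow by scaling $\mathcal X$ and $r$ together. We take $\mathcal X$ to have nonempty interior. Otherwise, gradients and inverse covariances are taken within its affine hull, and $n$ is its dimension.

The controller knows $T,P,\gamma$ and $\bar\sigma$. The plant $H_k$ may depend on everything before iteration $k$, but not on the random draws made during it. The assumptions hold on every realization. We write $\mathbb E_k$ for expectation given the past and $H_k$.

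From now on we use the coordinates $W^{1/2}x$, so that $W=I$. Define

$$G=\gamma(3+\gamma),\qquad \beta=(1+\gamma)^2,\qquad \mu=\max\{1-w,\,(1-w\gamma)_+^2\},\qquad \kappa=\beta/\mu .$$

We say that $\mathcal X$ has *shape constant* $\Lambda\ge1$ if it carries a distribution $\pi$ whose covariance satisfies $\operatorname{tr}\Sigma_\pi^{-1}\le n^2\Lambda$. If $\mathcal X$ contains a ball of radius $r_0$, the uniform distribution on the boundary of that ball gives $\Lambda=r_0^{-2}$.

Let $F=Q^{1/2}M$, $E_k=F\Delta_k$ and $\bar r=Q^{1/2}r$. Then $\|F\|\le1$, $\|E_k\|\le\gamma$, and $E_kx_k=Q^{1/2}(y_k-Mx_k)$ is measured. Let $f_0$ be the cost with plant $M$. We have

$$\tilde\nabla f_k(x)=\nabla f_0(x)+F^TE_kx,\qquad d_k(x):=\nabla f_k(x)-\tilde\nabla f_k(x)=E_k^T\big((F+E_k)x-\bar r\big).$$

Assumption 4 reads $\|d_k(x_k^*)\|\le\bar\sigma$, and it always holds with $\bar\sigma=G$. Finally, put

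$$x_0=\arg\min_{\mathcal X}f_0,\qquad K=\{x\in\mathcal X: f_0(x)\le f_0(x_0)+G^2\}.$$

**Lemma 1 (Basic Estimates).**

(a) $\mu I\preceq\nabla^2f_k\preceq\beta I$. On $\mathcal X$, $0\le f_k\le2\beta$ and $\|\nabla f_0\|\le2$.

(b) Every $x\in K$ satisfies $\|x-x_0\|\le\sqrt2G$.

(c) Let $u$ minimize a convex combination $\bar f$ of $f_1,\dots,f_T$ over $\mathcal X$. Then $u\in K$, $\|u-x_0\|\le G$, and $\bar f(x_0)-\bar f(u)\le G^2$.

*Proof.* Let $S_k$ be $F+E_k$ stacked above $R^{1/2}$, and let $S_0$ be $F$ stacked above $R^{1/2}$. Then $S_0^TS_0=I$ and $S_0^TS_k=I+F^TF\Delta_k$. Hence

$$(1-w\gamma)\|x\|\le\|S_kx\|\le(1+\gamma)\|x\|.$$

Also $\nabla^2f_k=S_k^TS_k\succeq R\succeq(1-w)I$. The rest of (a) follows from $f_k\le\frac12(\sqrt\beta+1)^2$ and $\nabla f_0(x)=x-F^T\bar r$. Part (b) follows from $\nabla^2f_0=I$.

On $\mathcal X$, the gradient $\nabla(f_k-f_0)(x)=F^TE_kx+d_k(x)$ has norm at most $G$. Thus $\bar f-f_0$ is $G$-Lipschitz. Adding the optimality conditions at $u$ and $x_0$ gives $\|u-x_0\|^2\le G\|u-x_0\|$. The nonnegative numbers $f_0(u)-f_0(x_0)$ and $\bar f(x_0)-\bar f(u)$ therefore sum to at most $G^2$, which proves (c). ∎

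## III. Regret Analysis

Section III-A estimates the missing gradient $d_k$. Section III-B gives the main result. Section III-C presents a cheaper variant, and Section III-D treats static regret. Throughout, fix $\sigma>0$ with $\sigma\ge\bar\sigma$, and set

$$b=\sigma+3G^2 .$$

### A. Gradient Correction from One Experiment

Symmetric perturbations may be infeasible near an active constraint. We instead perturb toward feasible points and cancel the curvature by a randomized form of Richardson extrapolation. The inverse-covariance weighting comes from linear bandits [10].

Let $m\in K$ and $\theta\in(0,1]$. Let $q$ be a distribution on $\mathcal X$ with mean $\bar z$ and covariance $\Sigma\succ0$. The experiment $\mathcal E(m,q,\theta)$ has three steps.

1. Draw $z\sim q$. Independently, set $(s,\omega)=(\frac12,5)$ with probability $\frac45$, and $(s,\omega)=(1,-5)$ otherwise.
2. Apply $x_k=m+\theta s(z-m)$, which lies in $\mathcal X$.
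3. Return $\hat d_k=\theta^{-1}\omega\,\phi_k(x_k)\,\Sigma^{-1}(z-\bar z)$, where

$$\phi_k(x)=\langle Fm-\bar r,E_kx\rangle+\tfrac12\|E_kx\|^2 .$$

The value $\phi_k(x_k)$ can be computed from the measured output.

**Lemma 2 (Unbiased Correction).** For $m\in K$,

$$\|d_k(m)\|\le\sigma+G\|m-x_k^*\|\le b,\qquad \max_{\mathcal X}|\phi_k|\le b.\tag{2}$$

Moreover, $\mathbb E_k\hat d_k=d_k(m)$ and $\mathbb E_k\hat d_k\hat d_k^T\preceq25b^2\theta^{-2}\Sigma^{-1}$.

*Proof.* The map $d_k$ is Lipschitz with constant $\gamma(1+\gamma)\le G$, and Lemma 1 gives $\|m-x_k^*\|\le(1+\sqrt2)G$. This proves the first part of (2). Since $E_k^T(Fm-\bar r)=d_k(m)-E_k^TE_km$ and $\gamma\le G/3$,

$$|\phi_k(x)|\le\sigma+(1+\sqrt2)G^2+\tfrac32\gamma^2\le b .$$

The function $\phi_k$ is quadratic, with $\nabla\phi_k(m)=d_k(m)$. We have $\mathbb E\omega=3$, $\mathbb E\omega s=1$ and $\mathbb E\omega s^2=0$. Consequently

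$$\mathbb E_k[\omega\phi_k(x_k)\mid z]=3\phi_k(m)+\theta\langle d_k(m),z-m\rangle .$$

Multiplying by $\theta^{-1}\Sigma^{-1}(z-\bar z)$ and averaging gives $d_k(m)$. The second-moment bound follows from $|\omega\phi_k|\le5b$. ∎

The vector measurement matters here. The cost mismatch $f_k-f_0$ can have order $\gamma$ on $\mathcal X$, whereas $\phi_k$ has order $\sigma+\gamma^2$ for $\gamma\le1$.

### B. Dynamic Regret: Finite-Horizon and Asymptotic Bounds

Define

$$\nu=\kappa n^2\log(3T),\qquad A=\nu b^2,\qquad c=\sqrt{\frac AT}+\min\left\{\Big(\frac{A\sigma P}{T}\Big)^{1/3},\Big(\frac{A\sqrt\Lambda\,P}{T}\Big)^{2/5}\right\}.\tag{3}$$

The controller, *Randomized POGD*, runs one POGD iterate in each of many small cells and selects among them by exponential weights.

If $c\ge\min\{G^2,2\beta\}$, it simply applies $x_0$ at every iteration. Otherwise it uses the parameters

$$\delta=\max\Big\{\frac c\sigma,\sqrt{\frac c\Lambda}\Big\},\quad \varepsilon=\frac{c}{\sqrt\kappa\,b},\quad \eta=\frac{c}{21\kappa nb^2},\quad \alpha=\frac{c\delta^2}{3A},\quad \rho=\begin{cases}c/(4\beta),&\Lambda c<\sigma^2,\\0,&\text{otherwise.}\end{cases}$$

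In this case $\varepsilon\le\frac13$ and $\rho\le\frac12$.

Choose a maximal $\delta$-separated set $\{u^1,\dots,u^{N_0}\}\subset K$, and define the cells $C_i=\{x\in K:\|x-u^i\|\le2\delta\}$. Initialize $\xi_1^i=u^i$ and $p_1^i=1/N_0$.

For a distribution $q$, let $V(q)$ be the second-moment matrix of the vector $(1,x)$ under $x\sim q$. The Kiefer–Wolfowitz theorem [11] provides a distribution $\pi_0$ on $K$ such that

$$(1,x)^TV(\pi_0)^{-1}(1,x)\le n+1\quad\text{for all }x\in K.\tag{4}$$

Iteration $k$ proceeds as follows.

1. Let $q_k$ put mass $(1-\varepsilon)p_k^i$ on each $\xi_k^i$ and distribute the remaining mass $\varepsilon$ according to $\pi_0$. Denote its mean and covariance by $m_k$ and $\Sigma_k$.
2. Draw $\iota_k\sim\operatorname{Bernoulli}(\rho)$. Run $\mathcal E(m_k,\pi,1)$ if $\iota_k=1$, and $\mathcal E(m_k,q_k,\kappa^{-1/2})$ otherwise.
3. With the convention $0/0=0$, form

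$$\begin{aligned}
v_k&=\nabla f_0(m_k)+\tfrac{1-\iota_k}{1-\rho}F^TE_kx_k,\qquad \tilde d_k=\tfrac{1-\iota_k}{1-\rho}\hat d_k,\\
\ell_k(x)&=\langle v_k+\tilde d_k,x-m_k\rangle+\tfrac\mu2\|x-m_k\|^2,\\
g_k^i&=v_k+\mu(\xi_k^i-m_k)+\tfrac{\iota_k}{\rho}\hat d_k .
\end{aligned}$$

4. With $Z_k=\sum_ip_k^ie^{-\eta\ell_k(\xi_k^i)}$, update

$$\xi_{k+1}^i=\Pi_{C_i}(\xi_k^i-\alpha g_k^i),\qquad p_{k+1}^i=\Big(1-\frac1T\Big)\frac{p_k^ie^{-\eta\ell_k(\xi_k^i)}}{Z_k}+\frac1{TN_0}.$$

The weight update is the fixed-share rule [12], and mixing with $\pi_0$ follows [13]. Banks of gradient iterates that share one gradient estimate appear in [9]. The usefulness of distant queries for quadratic costs was observed in [14].

We will use the following form of Zinkevich's inequality [15]. Suppose $\xi_{k+1}=\Pi_C(\xi_k-\alpha g_k)$ in a convex set $C$ of diameter at most $D$. If $u_k\in C$ has path length $P_I$ on an interval $I$, then

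$$\sum_{k\in I}\langle g_k,\xi_k-u_k\rangle\le\frac{D^2+2DP_I}{2\alpha}+\frac\alpha2\sum_{k\in I}\|g_k\|^2 .\tag{5}$$

To see this, expand $\|\xi_{k+1}-u_k\|^2\le\|\xi_k-\alpha g_k-u_k\|^2$ and sum. Replacing $u_k$ by $u_{k+1}$ changes the left side by at most $2D\|u_{k+1}-u_k\|$.

**Theorem 3 (Dynamic Regret of Randomized POGD).** Let Assumptions 1–4 hold, and choose $\sigma\ge\bar\sigma$ so that $c\le\sigma^2$. Then all applied inputs lie in $\mathcal X$, and

$$\mathbb EJ_d(T)\le\Big(267+\frac{32G^2}{\mu}\Big)\Big[\sqrt{AT}+\min\big\{(A\sigma P)^{1/3}T^{2/3},\ \Lambda^{1/5}(AP)^{2/5}T^{3/5}\big\}\Big],$$

where $A=\kappa n^2(\sigma+3G^2)^2\log(3T)$.

*Proof.* Feasibility holds by construction. The bracket equals $cT$. If $c\ge\min\{G^2,2\beta\}$, Lemma 1 shows that $x_0$ has regret at most $cT$. Assume from now on that $c$ is smaller. The definition of $c$ and the condition $c\le\sigma^2$ give

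$$T^{-1/2}\le\delta\le\sqrt c\le\sigma\le b .$$

Comparing volumes yields $N_0\le(1+2/\delta)^n\le(3T)^n$.

*Partition.* Divide the iterations into segments. Start a new segment as soon as the path length of $x_k^*$ since the start of the current one exceeds $\delta$. There are at most $N=1+P/\delta$ segments, each with internal path length at most $\delta$. By (3),

$$\frac{NA}{c}=\frac Ac+\min\Big\{\frac{A\sigma P}{c^2},\frac{A\sqrt\Lambda P}{c^{3/2}}\Big\}\le cT.\tag{6}$$

For each segment, choose the first center within distance $\delta$ of the segment's initial minimizer. Call its index $i_k$ throughout the segment. Then $x_k^*\in C_{i_k}$, and $i_k$ is determined by $H_1,\dots,H_k$. Both $i_k$ and $x_k^*$ are therefore constants under $\mathbb E_k$.

*Decomposition.* Given $\iota_k=0$, the input has mean $m_k$. Hence $\mathbb E_kv_k=\tilde\nabla f_k(m_k)$. Lemmas 1 and 2 then give

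$$\bar\ell_k(x):=\mathbb E_k\ell_k(x)=\langle\nabla f_k(m_k),x-m_k\rangle+\tfrac\mu2\|x-m_k\|^2\le f_k(x)-f_k(m_k).$$

Given $\iota_k=0$, the input also has covariance at most $\Sigma_k/\kappa$. Therefore

$$\mathbb E_kf_k(x_k)\le f_k(m_k)+\tfrac\mu2\operatorname{tr}\Sigma_k+2\beta\rho .$$

It follows that $\mathbb EJ_d(T)\le U+cT/2$, where

$$U=\mathbb E\sum_k\Big(f_k(m_k)-f_k(x_k^*)+\tfrac\mu2\operatorname{tr}\Sigma_k\Big).$$

Since $\int\bar\ell_k\,dq_k=\frac\mu2\operatorname{tr}\Sigma_k$,

$$\begin{aligned}U\le{}&\underbrace{\mathbb E\sum_k\Big(\int\bar\ell_k\,dq_k-\sum_ip_k^i\bar\ell_k(\xi_k^i)\Big)}_{\text{Term I}}+\underbrace{\mathbb E\sum_k\Big(\sum_ip_k^i\bar\ell_k(\xi_k^i)-\bar\ell_k(\xi_k^{i_k})\Big)}_{\text{Term II}}\\&+\underbrace{\mathbb E\sum_k\big(\bar\ell_k(\xi_k^{i_k})-\bar\ell_k(x_k^*)\big)}_{\text{Term III}} .\end{aligned}$$

*Term I: exploration.* Write $\ell_k(x)=a_k(x)+\langle\tilde d_k,x-m_k\rangle$. Because $\nabla^2f_0=I$,

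$$a_k(x)=f_0(x)-f_0(m_k)-\tfrac{1-\mu}2\|x-m_k\|^2+\tfrac{1-\iota_k}{1-\rho}\langle F^TE_kx_k,x-m_k\rangle .$$

On $K$, Lemma 1(b) gives $|a_k|\le G^2+4G^2+2G^2\le3b$. Together with (2) and $\|x-m_k\|\le2$, this gives $|\bar\ell_k|\le5b$ on $K$. Thus Term I is at most $10b\varepsilon T\le10cT$.

*Term II: selecting a cell.* We have $V(q_k)\succeq\varepsilon V(\pi_0)$ and

$$(1,x)^TV(q_k)^{-1}(1,x)=1+\|x-m_k\|^2_{\Sigma_k^{-1}}.$$

By (4), $\|x-m_k\|^2_{\Sigma_k^{-1}}\le2n/\varepsilon$ on $K$. The Cauchy–Schwarz inequality now gives, on $K$,

$$|\ell_k|\le3b+20\sqrt\kappa\,nb/\varepsilon\le1/\eta .$$

Let $B_k=\sum_ip_k^i\ell_k(\xi_k^i)^2$. Lemma 2 gives

$$\mathbb E_kB_k\le18b^2+\tfrac2{1-\varepsilon}\mathbb E_k\tilde d_k^T\Sigma_k\tilde d_k\le168\kappa nb^2=8c/\eta .$$

Every weight is at least $1/(TN_0)$, and $(1-1/T)^{T-1}\ge1/e$. Iterating the weight update over a segment $I$ therefore yields, for each $i$,

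$$1\ge\frac1{eTN_0}\prod_{k\in I}\frac{e^{-\eta\ell_k(\xi_k^i)}}{Z_k}.$$

The inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$ gives $\log Z_k\le-\eta\sum_jp_k^j\ell_k(\xi_k^j)+\eta^2B_k$. Hence

$$\sum_{k\in I}\Big(\sum_jp_k^j\ell_k(\xi_k^j)-\ell_k(\xi_k^i)\Big)\le\frac{2n\log(3T)}\eta+\eta\sum_{k\in I}B_k .$$

This holds on every realization. Sum over the segments with $i=i_k$, and then take expectations. By (6), Term II is at most $42NA/c+8cT\le50cT$.

*Term III: tracking within a cell.* First,

$$\|v_k+\mu(\xi_k^i-m_k)\|\le4+2\gamma\le4\sqrt\beta\le4\sqrt A/\delta .$$

If $\rho>0$, then $\delta^2=c/\Lambda$, and Lemma 2 gives

$$\mathbb E_k\|\iota_k\hat d_k/\rho\|^2\le25n^2b^2\Lambda/\rho\le100A/\delta^2 .$$

For either value of $\rho$, Minkowski's inequality gives $\mathbb E_k\|g_k^i\|^2\le196A/\delta^2$. Apply (5) on each segment with $D=4\delta$ and $P_I\le\delta$. This gives

$$\mathbb E\sum_k\langle g_k^{i_k},\xi_k^{i_k}-x_k^*\rangle\le\frac{12N\delta^2}{\alpha}+\frac{98\alpha AT}{\delta^2}\le\frac{36NA}c+33cT\le69cT .$$

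If $\rho>0$, then $\mathbb E_kg_k^i=\nabla\bar\ell_k(\xi_k^i)$, and convexity bounds Term III by $69cT$.

If $\rho=0$, then $\mathbb E_kg_k^i=\nabla\bar\ell_k(\xi_k^i)-d_k(m_k)$ and $\delta=c/\sigma$. By (2), the additional contribution at iteration $k$ is at most

$$4\delta\big(\sigma+G\|m_k-x_k^*\|\big)\le4c+\frac{16G^2}\mu\delta^2+\frac\mu4\|m_k-x_k^*\|^2 .\tag{7}$$

Here $\delta^2\le c$. By strong convexity, the last term is at most $\frac12(f_k(m_k)-f_k(x_k^*))$. In both cases, Term III is at most $(73+16G^2/\mu)cT+U/2$.

Adding the three terms gives $U\le(266+32G^2/\mu)cT$, and the theorem follows. ∎

The condition $c\le\sigma^2$ can always be met by enlarging $\sigma$, since $c/\sigma^2\to0$ as $\sigma\to\infty$. If no bias bound is known, take $\sigma=G$. The condition can then be dropped, because for $c\ge G^2$ the controller applies $x_0$ and has regret at most $G^2T$.

**Corollary 4 (Average Regret).** Fix $M,Q,R,r,\mathcal X$ and any $\gamma>0$. Randomized POGD, tuned to $T$ and $P$, satisfies

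$$\mathbb EJ_d(T)=\tilde O\big(\sqrt T+P^{2/5}T^{3/5}\big).$$

In particular, $\mathbb EJ_d(T)/T\to0$ whenever $P=o(T)$.

*Proof.* Take $\sigma=G$ and use the second entry of the minimum in Theorem 3. ∎

Neither $w\gamma<1$ nor vanishing uncertainty is needed. For fixed $\bar\sigma>0$ and $P=o(T)$, the ratio of the new bound to (1) tends to zero. For short horizons or very small $\bar\sigma$, the bound (1) can be smaller. Both bounds can be computed in advance, so the better controller can be selected before the first iteration.

### C. A Single-Projection Variant

The number of cells can be exponential in $n$. If sublinear regret is the only goal, one iterate suffices.

Fix $\rho\in(0,\frac12]$ and $\alpha>0$, and start from $m_1=x_0$. Draw $\iota_k\sim\operatorname{Bernoulli}(\rho)$. Run $\mathcal E(m_k,\pi,1)$ if $\iota_k=1$, and apply $x_k=m_k$ otherwise. With $v_k$ as before, update

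$$m_{k+1}=\Pi_K\big(m_k-\alpha(v_k+\iota_k\hat d_k/\rho)\big).$$

**Proposition 5 (Regret with One Projection).** Under Assumptions 1–4, this controller satisfies

$$\mathbb EJ_d(T)\le2\beta\rho T+\alpha\Big(4\beta+\frac{25n^2b^2\Lambda}\rho\Big)T+\frac{9G^2+6GP}{2\alpha}.$$

*Proof.* The update direction has conditional mean $\nabla f_k(m_k)$. Its second moment is at most $8\beta+50n^2b^2\Lambda/\rho$. Convexity and (5), with $D=3G$, bound the regret of the points $m_k$. The experiments add at most $2\beta\rho T$ in expectation. ∎

We may always assume $P\le2T$. The choice $\rho=\frac13((1+P)/T)^{1/3}$ and $\alpha=\rho^2$ then gives regret $O((1+P)^{1/3}T^{2/3})$ for fixed problem data.

### D. Static Regret

The static bound in [1] also grows linearly in $T$. The next bound allows arbitrary plant variation within the uncertainty set.

**Corollary 6 (Static Regret).** Let the plant sequence be fixed in advance and satisfy Assumptions 1, 2 and 4. Run Randomized POGD with the parameters $P=0$ and $\sigma=\bar\sigma+G^2+4\sqrt{\nu/T}$. Then

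$$\mathbb EJ_s(T)\le146\big((\bar\sigma+4G^2)\sqrt{\nu T}+4\nu\big).$$

*Proof.* Here $b\le4\sigma$, so $c=b\sqrt{\nu/T}\le\sigma^2$. If the controller applies $x_0$ throughout, then $J_s\le J_d\le cT$.

Otherwise, repeat the proof of Theorem 3 with the best fixed input as comparator. It lies in $K$ by Lemma 1(c), and one segment suffices. Replace (7) by $4\delta b\le16c$. The total is at most $(\frac12+10+50+69+16)cT\le146cT$. ∎

## IV. The Minimax Problem

We now bound the regret of arbitrary controllers from below. An auxiliary lemma constructs plants that share a minimizer but reveal little about it. The letters $s,z,u,v,\omega,\theta$ have new meanings in this section.

Let $n\ge3$ and $0<\sigma\le\gamma\le1$. Put $n'=n-2$ and $b_0=\max\{\sigma,\gamma^2\}$. Take

$$M=I,\qquad Q=R=\tfrac12I,\qquad r=0.\tag{8}$$

Then $W=I$ and $w\gamma\le\frac12$, so the theorem of [1] also applies. For $L\ge1$, define

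$$\mathcal X_L=\big\{(s,t,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n'}:\ \tfrac12+|t|+L\|z\|^2\le s\le\tfrac34\big\}.$$

This set lies in the unit ball. It contains the ball of radius $1/(16\sqrt L)$ around $(\frac{11}{16},0,0)$, so it has shape constant $256L$.

Given $z^*$ of norm $\epsilon$, put

$$s^*=\tfrac12+L\epsilon^2,\qquad x^*=(s^*,0,z^*),\qquad \psi(x)=L\Big(\frac{\epsilon^2}{s^*}-\frac{\langle z^*,z\rangle}{s}\Big).$$

The *affinity* of two densities $p,p'$ is $\int\sqrt{pp'}$. If it equals $a$, their total variation distance is at most $\sqrt{1-a^2}$.

**Lemma 7 (Hard Plants).** There are absolute constants $c_0\in(0,\frac14]$ and $C$, and a distribution on $\Omega=[1,2]^2$, with the following property. Whenever $L\epsilon\le c_0\sigma$, there are plants $H(z^*,\omega)$, $\omega\in\Omega$, such that:

(a) Assumptions 1 and 4 hold with $\bar\sigma=\sigma$. The minimizer is $x^*$, and $f(x)-f(x^*)\ge\frac L4\|z-z^*\|^2$ on $\mathcal X_L$.

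(b) The output at $x\in\mathcal X_L$ is a function of $x$ and $\Phi_{\psi(x)}(\omega)$. Here $\Phi_\psi:\Omega\to\mathbb R^2$ is continuous and $\|\Phi_\psi(\omega)-\omega\|\le\frac12$. Neither that function nor the family $\Phi$ depends on the direction of $z^*$.

(c) For any two values $\psi,\psi'$ arising in (b), the laws of $\Phi_\psi(\omega)$ and $\Phi_{\psi'}(\omega)$ have affinity at least $1-C(\psi-\psi')^2/b_0^2$.

*Proof.* The function $s\psi(x)$ is linear in $x$ and vanishes at $x^*$. Its gradient has norm at most $2c_0\sigma$, and $|\psi|\le2c_0\sigma$ on $\mathcal X_L$. For $u,a\in\mathbb R^2$, define the linear map

$$Hx=\big(s(u+\psi(x)a)+te_2,\ z\big).$$

We impose

$$\langle u,a\rangle=\chi(u):=\frac{1/L+s^*(1+\|u\|^2)}{s^*/2-L\epsilon^2}.\tag{9}$$

The denominator is at least $\frac18$. Differentiating $f=\frac14\|Hx\|^2+\frac14\|x\|^2$ at $x^*$ gives

$$\begin{aligned}\partial_sf&=\lambda:=\tfrac12\big(s^*(1+\|u\|^2)+L\epsilon^2\chi(u)\big)\ge\tfrac14,\\ |\partial_tf|&=\tfrac12s^*|u_2|\le\lambda,\\ \nabla_zf&=\big(1-\tfrac12s^*L\chi(u)\big)z^*=-2L\lambda z^* .\end{aligned}$$

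By convexity and the constraint defining $\mathcal X_L$,

$$f(x)-f(x^*)\ge\lambda\big(s-s^*-|t|-2L\langle z^*,z-z^*\rangle\big)\ge\lambda L\|z-z^*\|^2 .$$

Thus $x^*$ is the minimizer. With $\Delta=H-I$, we also have

$$\|\Delta\|\le\|u-e_1\|+2c_0\sigma\|a\|,\qquad \|\tfrac12\Delta^THx^*\|\le|\langle u-e_1,u\rangle|+2c_0\sigma\chi(u).\tag{10}$$

We now choose $u$ and $a$ as functions of $\omega$. In each case the formula for $u(\omega)$ extends beyond $\Omega$, and $u(\omega)+\psi a(\omega)=u(\Phi_\psi(\omega))$.

*Case $\sigma\ge\gamma^2$.* Take

$$u=e_1+\sigma\omega/8,\qquad a=\chi(u)u/\|u\|^2,\qquad \Phi_\psi(\omega)=\omega+8\psi a/\sigma .$$

*Case $\sigma<\gamma^2$.* Identify $\mathbb R^2$ with $\mathbb C$. Put $\theta=\gamma\omega_1/8$ and $\varrho=(1+\sigma\omega_2/8)^{1/2}$, and take

$$u=\tfrac12(1+\varrho e^{\mathrm i\theta}),\qquad \zeta=\frac{4\gamma\chi(u)}{\sin\theta},\qquad a=-\frac{\zeta}{2\gamma}\,\mathrm ie^{\mathrm i\theta}.$$

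Then (9) holds, and $\langle u-e_1,u\rangle=(\varrho^2-1)/4$. Since $u+\psi a=\frac12\big(1+(\varrho-\mathrm i\psi\zeta/\gamma)e^{\mathrm i\theta}\big)$, we obtain

$$\Phi_\psi(\omega)=\omega+\Big(-\frac8\gamma\arctan\frac{\psi\zeta}{\gamma\varrho},\ \frac{8\psi^2\zeta^2}{\sigma\gamma^2}\Big),$$

$$\partial_\psi\Phi_\psi=\frac1{\gamma^2}\Big(-\frac{8\zeta\varrho}{\varrho^2+(\psi/\gamma)^2\zeta^2},\ \frac{16\psi\zeta^2}{\sigma}\Big).$$

On $\Omega$, the functions $\zeta,\varrho$ and their derivatives up to order two are bounded by absolute constants. Also $\varrho\ge1$ and $|\psi|\le\sigma\le\gamma$.

In both cases $\|u-e_1\|\le\gamma/2$, $|\langle u-e_1,u\rangle|\le\sigma/2$, and $\Phi_0$ is the identity. Moreover, there is an absolute constant $C_1$, independent of $c_0$, such that

$$\chi(u)\le C_1,\qquad \sigma\|a\|\le C_1\gamma,\qquad \|\partial_\psi\Phi_\psi\|_{C^2(\Omega)}\le C_1/b_0\quad(|\psi|\le2c_0\sigma).\tag{11}$$

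Take $c_0\le1/(4C_1)$. Then (10) gives (a). Integrating (11) in $\psi$ gives $\|\Phi_\psi-\mathrm{id}\|_{C^2(\Omega)}\le\frac12$. This proves (b), and it shows that $\Phi_\psi$ is a diffeomorphism onto its image.

Give $\omega$ the density $\varphi^2$, where $\varphi\ge0$ is a fixed smooth function with compact support in the interior of $\Omega$. Let $h_\psi=\varphi\,(\det D\Phi_\psi)^{-1/2}$. The square root of the density of $\Phi_\psi(\omega)$ is $\varphi_\psi=h_\psi\circ\Phi_\psi^{-1}$, extended by zero. Its derivative is

$$\partial_\psi\varphi_\psi=\big(\partial_\psi h_\psi-\nabla h_\psi^T(D\Phi_\psi)^{-1}\partial_\psi\Phi_\psi\big)\circ\Phi_\psi^{-1}.$$

By (11), this is bounded by an absolute constant times $1/b_0$. It is supported in a fixed bounded set. Hence $\|\varphi_\psi-\varphi_{\psi'}\|_{L^2}=O(|\psi-\psi'|/b_0)$. The affinity equals $1-\frac12\|\varphi_\psi-\varphi_{\psi'}\|_{L^2}^2$, which proves (c). ∎

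The next proof combines this family with coordinate-wise testing, as in [14], and independent blocks, as in [16].

**Theorem 8 (Minimax Lower Bound).** There is an absolute constant $c_*>0$ with the following property. Let $n\ge3$, $0<\sigma\le\gamma\le1$, $\Lambda\ge1$, $P\ge0$ and $T\ge1$. There is $L\in[1,\Lambda]$ such that, for the data (8) on $\mathcal X_L$ and for every randomized controller, some fixed plant sequence satisfies Assumptions 1–4 with $\bar\sigma=\sigma$ and gives

$$\mathbb EJ_d(T)\ge c_*\min\Big\{\sigma^2T,\ \sqrt{A_0T}+\min\big\{(A_0\sigma P)^{1/3}T^{2/3},\ \Lambda^{1/5}(A_0P)^{2/5}T^{3/5}\big\}\Big\},$$

where $A_0=n^2(\sigma+\gamma^2)^2$.

*Proof.* Put $A_1=(n'b_0)^2$, so that $A_1\ge A_0/36$. Define

$$v=\min\Big\{\sigma^2,\ \max\Big\{\sqrt{A_1/T},\ \min\big\{(A_1\sigma P/T)^{1/3},(A_1\sqrt\Lambda P/T)^{2/5}\big\}\Big\}\Big\},$$

$$L=\min\{\Lambda,\sigma^2/v\},\qquad \epsilon=c_0\sqrt{v/L},\qquad \tau=\min\{T,\lfloor A_1/v^2\rfloor\}.$$

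Then $L\ge1$, $\tau\ge1$ and $L\epsilon\le c_0\sigma$. Decrease $c_0$, if necessary, so that $64Cc_0^4\le\frac18$.

Divide the iterations into blocks of length $\tau$. In each full block, draw $z^*$ independently and uniformly from $\{\pm\epsilon/\sqrt{n'}\}^{n'}$. Any leftover iterations keep the last value. Use the plants $H(z^*,\omega_k)$ with independent $\omega_k$.

If $\tau=T$, the path length is zero. Otherwise $v>\sqrt{A_1/T}$, so $v$ is at most the innermost minimum in its definition. The path length is then at most

$$\frac{2\epsilon T}\tau\le\frac{4\epsilon v^2T}{A_1}=\frac{4c_0T}{A_1}\max\Big\{\frac{v^{5/2}}{\sqrt\Lambda},\frac{v^3}\sigma\Big\}\le P .$$

By Lemma 7(b), we may assume that the controller observes $\Phi_{\psi(x_k)}(\omega_k)$. Fix a full block and a coordinate $i$. Condition on the controller's random seed, on the earlier blocks, and on the other coordinates of $z^*$. Let $\mathsf P_\pm$ be the laws of the block under the two signs of $z_i^*$. With sums taken over the block, define

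$$\mathcal A_\pm=\Big\{\sum_k\big(z_{k,i}\mp\epsilon/\sqrt{n'}\big)^2<\tau\epsilon^2/n'\Big\}.$$

These events are disjoint. On either of them, $\sum_kz_{k,i}^2\le4\tau\epsilon^2/n'$.

Stop recording observations just before the first input that would make the running sum of $z_{k,i}^2$ exceed $4\tau\epsilon^2/n'$. The stopping rule is the same under both signs. Both events are determined by the stopped record, since neither holds if the record stops early.

Changing the sign changes $\psi(x_k)$ by at most $4L\epsilon|z_{k,i}|/\sqrt{n'}$. By Lemma 7(c), the conditional affinity of observation $k$ is at least $1-\vartheta_k$, where $\vartheta_k=16CL^2\epsilon^2z_{k,i}^2/(n'b_0^2)$. On every stopped record,

$$\sum_k\vartheta_k\le64C\tau(L\epsilon^2)^2/A_1\le64Cc_0^4\le\tfrac18 .$$

Backward induction shows that a continuation whose remaining sum is at most $h\le1$ on every path has affinity at least $1-h$. The induction step is $(1-\vartheta)(1-h+\vartheta)\ge1-h$ for $0\le\vartheta\le h$.

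The stopped records therefore have affinity at least $\frac78$ and total variation distance at most $\frac12$. Hence $\mathsf P_+(\mathcal A_+)+\mathsf P_-(\mathcal A_-)\le\frac32$. Averaging over the sign gives

$$\mathbb E\sum_k(z_{k,i}-z_i^*)^2\ge\frac{\tau\epsilon^2}{4n'} .$$

Sum over the coordinates and the full blocks, and apply Lemma 7(a). The expected regret is at least $L\epsilon^2T/32=c_0^2vT/32$. Some fixed plant sequence attains at least this average. ∎

Consider the problems with $\sigma\le\gamma\le1$ and $\mu$ bounded below, which include (8). There $G\asymp\gamma$ and $A\asymp A_0\log(3T)$. Whenever $c\le\sigma^2$, Theorems 3 and 8 agree up to $O(\sqrt{\log(3T)})$, simultaneously in $T,P,n,\gamma,\sigma$ and $\Lambda$.

When $c>\sigma^2$, the lower bound is $\sigma^2T$ up to the same factor. The condition in Theorem 3 thus marks, up to that factor, the range in which the average regret can fall below $\sigma^2$.

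If only $\gamma$ is prescribed, take $\sigma=G$ in the upper bound and $\sigma=\gamma$ in the lower bound. The two then match for all $T$ and $P$. For $\Lambda=1$ the hard set is always $\mathcal X_1$, so the rate in Corollary 4 is sharp, up to logarithms, on a single fixed input set.

**Proposition 9 (Deterministic Controllers).** Consider the data (8) on $\mathcal X_1$. For every deterministic controller, some fixed plant sequence satisfies Assumptions 1–4 with $P=0$ and $\bar\sigma=\sigma$, and gives

$$J_d(T)=J_s(T)\ge c_0^2\sigma^2T/4 .$$

*Proof.* Let $\epsilon=c_0\sigma$, and let $\omega_0$ be the center of $\Omega$. By Lemma 7(b), the map $\omega\mapsto\omega_0+\omega-\Phi_\psi(\omega)$ sends $\Omega$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $\Phi_\psi(\omega)=\omega_0$.

Simulate the controller with the outputs corresponding to $\Phi_\psi(\omega)=\omega_0$ at every iteration. For any $z^*$ of norm $\epsilon$, these outputs are produced by an admissible plant sequence with minimizer $(s^*,0,z^*)$. The same is true for $-z^*$. The inputs coincide under the two sequences, and

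$$\|z_k-z^*\|^2+\|z_k+z^*\|^2\ge2\epsilon^2 .$$

By Lemma 7(a), one of the two sequences has regret at least $\epsilon^2T/4$. The two regrets are equal because the minimizer is constant. ∎

The same argument applies to a randomized controller if the plant may be chosen after the current input is seen. The timing convention of Section II is therefore necessary for sublinear regret.

## V. Conclusion

Persistent model mismatch forces linear worst-case regret on deterministic ILC, but feasible random experiments remove this obstruction. The resulting dynamic regret is $\tilde O(\sqrt T+P^{2/5}T^{3/5})$ on every compact convex input set. For well-conditioned costs, its dependence on the dimension, the mismatch and the shape of the set is also optimal up to a logarithmic factor.

Three questions are left open. The optimal controller may use exponentially many cells, while the single-projection variant has a weaker guarantee. Both controllers need a bound on $P$. Finally, when $\bar\sigma\ll\gamma$ and the horizon is too short or the drift too fast for $c\le\bar\sigma^2$, the upper and lower bounds given here need not match.
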